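# A Short Proof of the Separation Theorem for Optimized-Certainty-Equivalent Investors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ben-Tal and Teboulle proved a separation theorem for investors who maximize an Optimized Certainty Equivalent (OCE) in a market with one safe asset and $n$ risky assets, without short sales or borrowing. Among investors who hold some of the safe asset, the risky holdings do not depend on wealth, and their proportions do not change when the utility is rescaled. We give a short, self-contained proof for strictly concave normalized utilities and nondegenerate returns with finite means. It consists of a change of variables, one use of Fatou's lemma and one use of strict concavity. No derivatives, multipliers or optimality conditions are needed.

**Key Words:** Portfolio Selection, Separation Theorem, Optimized Certainty Equivalent, Strict Concavity

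## 1. Introduction

Separation theorems, which go back to Tobin [12], give conditions under which different investors hold the risky assets in the same proportions. For expected utility maximizers such theorems require special utilities (Cass and Stiglitz [5]) or special distributions (Ross [11]). Ben-Tal and Teboulle [2] found that neither is required when a random wealth $X$ is valued by its *Optimized Certainty Equivalent* [1],

$$S_u(X):=\sup_{\eta\in\mathbb R}\{\eta+Eu(X-\eta)\}. \tag{1.1}$$

In their model an investor with wealth $w>0$ places amounts $y=(y_1,\dots,y_n)^T$ in risky assets with random returns $R=(R_1,\dots,R_n)^T$ per dollar. The remainder earns the safe return $\rho$. Put $e:=(1,\dots,1)^T$ and $Q:=R-\rho e$, so that final wealth is $\rho w+Q^Ty$. The investor's utility belongs to the family $M_u$ of *$\alpha$-modified utilities*

$$u_\alpha(t):=u(\alpha t)/\alpha,\qquad \alpha>0.$$

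Thus *investor $(\alpha,w)$* solves

$$\max\{S_{u_\alpha}(\rho w+Q^Ty):\ y\ge0,\ e^Ty\le w\}. \tag{1.2}$$

The investor is a *diversifier* if (1.2) has an optimal solution with $e^Ty<w$. The *composition* of a portfolio $y\neq 0$ is $y/e^Ty$. The separation theorem [2, Theorem 4.1] states that, among diversifiers, the optimal $y$ is independent of $w$ and its composition is independent of $\alpha$.

The proof in [2] rests on a differential calculus for $y\mapsto S_u(R^Ty)$, partly imported from [1] and collected in [2, Proposition 2.2]. The optimal $\eta$ is obtained as a differentiable implicit function of $y$, the gradient of the objective is computed, and the Karush-Kuhn-Tucker systems of two investors are compared. Uniqueness of the optimal portfolio, which the statement presupposes, rests on a computation of the Hessian and the Cauchy-Schwarz inequality. This is the only earlier proof known to us; we have not been able to consult the journal version [3]. In related work, Černý, Maccheroni, Marinacci and Rustichini [6] link optimal portfolios for divergence preferences, the dual form of the OCE, to those for expected utility.

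The proof given here removes all of this calculus. Section 2 shows that the supremum in (1.1) is attained. Section 3 shows that all investors maximize the same function and differ only in a budget. In Section 4 a single inequality shows that a diversifier sits at the unique maximizer of that function on the nonnegative orthant. This gives both parts of the theorem and uniqueness together. Section 5, which is not needed for the proof, treats binding budgets.

The ingredients are familiar, and our contribution is to show that they suffice. The change of variables combines the shift and scaling identities of [2], where the proportionality of holdings to $1/\alpha$ is also noted. Varying $\eta$ jointly with the portfolio is done in an example in [2, Section 6], and systematically by Rockafellar and Uryasev [9]. Uniqueness through strict concavity is standard for expected utility; see Föllmer and Schied [7, Theorem 3.3]. Attainment in (1.1) for bounded $X$ is in [4]. The passage from $u(t)$ to $t-u(t)$ appears in Rockafellar and Uryasev [10], and Plückebaum and Weber [8, Appendix A.1] use it to prove attainment in the bounded case. We assume none of these results.

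## 2. The Optimized Certainty Equivalent: Attainment

Let $\mathcal V$ be the class of upper semicontinuous concave functions $u:\mathbb R\to[-\infty,\infty)$ that are strictly concave where finite and satisfy

$$u(0)=0,\qquad u(t)\le t\quad\text{for all }t.$$

The class $U$ of [2] consists of twice differentiable utilities with $u'>0$, $u''<0$, $u(0)=0$ and $u'(0)=1$. A concave function lies below its tangent at $0$, so $U\subset\mathcal V$. Allowing the value $-\infty$ also admits utilities such as $\log(1+t)$.

For $u\in\mathcal V$ and integrable $X$, the expectations in (1.1) exist in $[-\infty,\infty)$. Moreover $S_u(X)\le EX$ and $S_u(0)=0$.

**Proposition 2.1** *If $u\in\mathcal V$ and $X$ is integrable, the supremum in (1.1) is attained.*

**Proof:** Let $\ell(t):=t-u(t)\ge0$, so that

$$\eta+Eu(X-\eta)=EX-E\ell(X-\eta).$$

The function $\ell$ is convex and lower semicontinuous, and by strict convexity it vanishes only at $0$. Hence $\ell(t)\to\infty$ as $|t|\to\infty$, and we set $\ell(\pm\infty):=\infty$. By Fatou's lemma, $\eta\mapsto E\ell(X-\eta)$ is lower semicontinuous on the compact interval $[-\infty,\infty]$, so it attains its minimum. It is infinite at both ends, so the minimizer can be taken real. Q.E.D.

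## 3. α-Modified Utilities and a Common Objective

Define

$$f(z):=S_u(Q^Tz),\qquad z\in\mathbb R^n_+ .$$

This function involves neither $\alpha$ nor $w$. Substituting $\eta=\rho w+\xi/\alpha$ in the definition of $S_{u_\alpha}$ gives

$$S_{u_\alpha}(\rho w+Q^Ty)=\rho w+\frac1\alpha\sup_{\xi\in\mathbb R}\{\xi+Eu(\alpha Q^Ty-\xi)\}=\rho w+\frac{f(\alpha y)}{\alpha}.$$

Therefore $y$ solves (1.2) if and only if $z=\alpha y$ solves

$$\max\{f(z):\ z\ge0,\ e^Tz\le\alpha w\}. \tag{3.1}$$

## 4. The Separation Theorem

The vector $R$ is *nondegenerate* if $R^Td$ is almost surely constant only for $d=0$. The proof in [2] assumes nondegeneracy and finite means through its Proposition 2.2, which also involves the covariance matrix. Remarks 4.1 and 4.2 below treat the cases where these two assumptions fail.

**Theorem 4.1** *Let $u\in\mathcal V$, let $R$ be integrable and nondegenerate, and suppose that some investor is a diversifier. Then $f$ has a unique maximizer $z^*$ on $\mathbb R^n_+$, and every diversifier $(\alpha,w)$ has the unique optimal portfolio*

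$$y^*=z^*/\alpha .$$

*In particular, among diversifiers:*

*(a) the amounts held in the risky assets do not depend on the wealth $w$;*

*(b) the composition is $z^*/e^Tz^*$ for every utility in $M_u$, unless $z^*=0$, in which case no risky asset is held.*

**Proof:** Let $y$ be optimal for investor $(\alpha,w)$, with $e^Ty<w$, and put $z:=\alpha y$. Since $f$ does not depend on the investor, all the assertions follow from (3.1) once we show that

$$z'\ge0\ \text{ and }\ f(z')\ge f(z)\quad\text{imply}\quad z'=z.$$

Take such a $z'$. Both values are finite, because $0=f(0)\le f(z)\le f(z')\le EQ^Tz'$. By Proposition 2.1 there are real $\eta,\eta'$ with

$$f(z)=\eta+Eu(A),\qquad f(z')=\eta'+Eu(A'),$$

where $A:=Q^Tz-\eta$ and $A':=Q^Tz'-\eta'$.

Since $e^Tz<\alpha w$, we can fix $t\in(0,1)$ so small that $z_t:=(1-t)z+tz'$ is feasible in (3.1). Put $\eta_t:=(1-t)\eta+t\eta'$. Using in turn the definition of $f$, the optimality of $z$ and the assumption on $z'$, we get

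$$\eta_t+Eu\big((1-t)A+tA'\big)\ \le\ f(z_t)\ \le\ f(z)\ \le\ (1-t)f(z)+tf(z'). \tag{4.1}$$

Subtracting the last term from the first gives

$$E\big[u\big((1-t)A+tA'\big)-(1-t)u(A)-tu(A')\big]\le0 .$$

By strict concavity the integrand is nonnegative, and it is positive where $A\ne A'$. Hence $A=A'$ almost surely. Then $R^T(z-z')$ is almost surely constant, and nondegeneracy gives $z'=z$. Q.E.D.

**Remark 4.1** (Degenerate returns.) Holdings need not be unique for degenerate $R$, as one sees by listing an asset twice. Separation nevertheless persists, since nondegeneracy entered only in the last sentence of the proof. Once $A=A'$, the two ends of (4.1) agree. This gives $f(z')=f(z)$, hence $\eta'=\eta$, and hence $Q^Tz'=Q^Tz$ almost surely. So $z$ still maximizes $f$ on $\mathbb R^n_+$, and $z/\beta$ is optimal for every investor $(\beta,v)$ who can afford it. Moreover, all diversifiers have the same scaled excess payoff $\alpha Q^Ty$.

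**Remark 4.2** (Infinite means.) Integrability of $R$ served only to make $f(z)$ a well-defined, attained supremum below $+\infty$. Suppose instead that $u\in\mathcal V$ is real valued and that $u(Q^Tz-\eta)$ is integrable for all $z\ge0$ and $\eta\in\mathbb R$. Then $g(\eta):=\eta+Eu(Q^Tz-\eta)$ is finite and concave, and

$$g(\eta+1)-g(\eta)=1-ED(Q^Tz-\eta),\qquad D(t):=u(t)-u(t-1).$$

The function $D$ is decreasing, with $D(0)>1>D(1)$. By monotone convergence the increment of $g$ is positive near $-\infty$ and negative near $+\infty$. Thus $g$ attains its maximum, and Theorem 4.1 holds with the same proof.

## 5. The Case of a Binding Budget

The vector $z^*$ also determines which investors are diversifiers.

**Corollary 5.1** *Under the assumptions of Theorem 4.1, investor $(\alpha,w)$ has the unique optimal portfolio $z^*/\alpha$ whenever $\alpha w\ge e^Tz^*$. The investor is a diversifier if and only if $\alpha w>e^Tz^*$.*

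**Proof:** If $\alpha w\ge e^Tz^*$, then $z^*$ is feasible in (3.1) and is therefore its only solution. If the inequality is strict, the investor is a diversifier. Conversely, a diversifier holds $z^*/\alpha$ by Theorem 4.1, so $e^Tz^*<\alpha w$. Q.E.D.

Below this threshold separation can fail. The diversifier assumption must therefore apply to each investor being compared, as it does in the proof in [2].

**Example 5.1** Let $u(t)=1-e^{-t}$, so that $S_u(X)=-\log Ee^{-X}$. Let $Q$ be normal with mean $m=(2,1)^T$ and identity covariance matrix. Then

$$f(z)=m^Tz-\tfrac12\|z\|^2=\tfrac52-\tfrac12\|z-m\|^2,$$

and the solution of (3.1) is the feasible point nearest to $m$. Investors with $\alpha w>3$ are diversifiers, with composition $(2/3,1/3)$. For $\alpha w=1$ the nearest point is $(1,0)^T$, and all wealth goes to the first risky asset.
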